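# A sharp stability threshold for universality near zero virtuality

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the quenched chiral Gaussian unitary model with a temperature term, whose microscopic spectrum is independent of temperature in the broken phase. We determine how large a perturbation of its $n\times n$ random block this property can withstand. The perturbation may depend on the random matrix in any way, but not on the temperature. Suppose that the perturbed ensemble is invariant under multiplication by a phase. Then every perturbation of norm $o(\sqrt{\log n}/n)$ leaves the limiting law of the lowest eigenvalues unchanged, at all subcritical temperatures outside a set of vanishing measure. This holds although the level spacing is only of order $1/n$. We show that the bound cannot be improved, by constructing a symmetric perturbation of norm $O(\sqrt{\log n}/n)$ that changes the microscopic spectral density at all subcritical temperatures outside a set of prescribed small measure. Without the symmetry, the threshold is $1/n$.

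## 1. Introduction

Random matrix theory says little about the overall shape of a physical spectrum and much about a few neighbouring levels. For the QCD Dirac operator, the levels nearest to zero are of special interest because their spacing is set by the chiral condensate. It was conjectured in [2] that their distribution, measured in this unit, depends only on symmetries. For the quenched chiral unitary class without topological zero modes, the conjectured microscopic spectral density is

$$\rho_S(u)=\frac u2\,[J_0^2(u)+J_1^2(u)].\tag{1}$$

Jackson, Şener and Verbaarschot [1] tested the conjecture by adding a temperature term to the Gaussian model. They recovered (1) at every temperature below the critical one, and they related this to the symmetries of the partition function. Their result was extended to all correlation functions and to more general deterministic terms [3], and there are now rigorous proofs [4, 5]. Universality is also known for invariant potentials [6], for independent entries [7] and for sums of independently rotated matrices [8]. A recent survey is [9].

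Each of these results assumes a particular structure of the probability distribution. In this paper we assume only that the random block is close in norm to a Gaussian one. The perturbation may be an arbitrary function of the Gaussian matrix. To our knowledge, the only estimate available in this generality is Weyl's inequality, which gives universality for perturbations of norm $o(1/n)$. At one prescribed temperature this is optimal, because a perturbation of norm $O(1/n)$ can turn the lowest level into a zero mode.

The question changes when one perturbation has to act at all temperatures. We find that the answer then depends on the axial symmetry, which multiplies the random block by a phase. Without this symmetry the threshold remains $1/n$. With it, the threshold is $\sqrt{\log n}/n$: smaller perturbations preserve the law of the lowest levels at most temperatures, and some perturbations of this size change it at most temperatures.

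The logarithm has a geometric origin. Axial symmetry turns the temperature into a complex shift, and the disc of shifts contains of order $n$ separate microscopic spectra. The low modes of all these spectra lie almost entirely in a common subspace of dimension of order $n/\log n$. A perturbation of bounded norm can act on them only through this subspace.

Our Gaussian averages use the triangular recursion of Chalker and Mehlig [10] and its probabilistic form due to Bourgade and Dubach [11]. The decay of the angle between two eigenvectors, which we extend to invariant subspaces, was found by Benaych-Georges and Zeitouni [12]. Decorrelation of singular vectors at different shifts is known for general independent entries [13]. Those estimates lose a factor $n^\epsilon$ and therefore cannot detect the effect studied here.

Section 2 defines the model and states the results. In section 3 we locate the low modes in invariant subspaces of the Gaussian matrix, and in section 4 we show that different shifts are approximately orthogonal. Stability is proved in section 5, and the perturbation that attains the threshold is constructed in section 6. Section 7 contains concluding remarks. Notation and Gaussian averages are collected in Appendix A, and a four-point average is estimated in Appendix B.

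## 2. Definition of the perturbed model

Let $W$ be a complex $n\times n$ matrix with weight $\exp(-n\,{\rm Tr}\,WW^\dagger)$. We study

$$H=\begin{pmatrix}0&W+V+t\\ (W+V+t)^\dagger&0\end{pmatrix},\qquad t=\pi T .\tag{2}$$

The perturbation $V$ is any random matrix defined jointly with $W$ that does not depend on $t$. We call it *axially symmetric* if $W+V$ and $e^{i\alpha}(W+V)$ have the same law for every $\alpha$. We write $s_1(X)\le\dots\le s_n(X)$ for the singular values of $X$. The eigenvalues of $H$ are $\pm\lambda_j(t)$, with $\lambda_j(t)=s_j(W+V+t)$.

For $V=0$ this is the model of [1]. Its critical point is $t=1$, and its condensate is $\Xi(t)=\sqrt{1-t^2}$. We use one known result about it [3, 4]. For $V=0$, fixed $t\in[0,1)$ and fixed $k$, the variables $u_j(t)=2n\,\Xi(t)\lambda_j(t)$ satisfy

$$(u_1(t),\dots,u_k(t))\to(b_1,\dots,b_k)\quad\text{in law}.\tag{3}$$

Here $b_1<b_2<\dots$ is the Bessel point process. It has density (1), and $\mathbb P(b_1>u)=e^{-u^2/4}$.

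We compare two microscopic spectra by

$$d(X,X')=\max_j\,|\arctan s_j(X)-\arctan s_j(X')| .\tag{4}$$

The operator norm is $\|\cdot\|$, and the Hilbert–Schmidt norm is $\|\cdot\|_2$.

**Theorem 1.** *Fix $0<t_0<1$. There is a function $\Gamma_n$ of $W$, with $\mathbb E\,\Gamma_n\le C(t_0)$, such that almost surely, for all matrices $V$ simultaneously,*

$$\int_{|z|\le t_0}d\big(n(W+V+z),\,n(W+z)\big)\,d^2z\le\Gamma_n\min\Big(\frac{n\|V\|}{\sqrt{\log n}},\ \sqrt n\,\|V\|_2\Big).\tag{5}$$

*In particular, let $V$ be axially symmetric, and let the minimum in (5) tend to zero in probability. Then, for every $k$ and every bounded continuous $\phi$,*

$$\int_0^1\big|\,\mathbb E\,\phi(u_1(t),\dots,u_k(t))-\mathbb E\,\phi(b_1,\dots,b_k)\big|\,dt\to0 .\tag{6}$$

**Theorem 2.** *Fix $\delta>0$. There are constants $C,c>0$, an integer $k$, a continuous compactly supported function $f\ge0$ on $[0,\infty)$, and perturbations of each of the following two kinds:*

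*(a) $V$ is axially symmetric, $\|V\|\le C\sqrt{\log n}/n$, and $\mathbb E\|V\|_2^2\le C/n$;*

*(b) $\|V\|\le C/n$.*

*For all large $n$, and all $t\in[0,1)$ outside a set of measure at most $\delta$, these perturbations satisfy*

$$\mathbb E\sum_{j\le k}f(n\lambda_j(t))\ \ge\ c+\int_0^\infty f\Big(\frac u{2\Xi(t)}\Big)\rho_S(u)\,du .\tag{7}$$

By Weyl's inequality, the perturbations in Theorem 2 preserve the large-$n$ spectral density, and hence the condensate, at every temperature. By (7), they preserve neither the density (1) nor the law (3). Case (a) shows that both scales in (5) are optimal. Case (b) shows that the symmetry is needed in (6).

## 3. Invariant subspaces and low modes

Put $A=\sqrt n\,W$, and denote its eigenvalues by $x_j$. For $\zeta$ in the disc $\mathbb D=\{|\zeta|\le t_0\sqrt n\}$, let $X=X_\zeta=\sqrt n(A-\zeta)$. Then $X=n(W+z)$ when $\zeta=-\sqrt n z$. We write $\langle Z\rangle_p=(\mathbb E|Z|^p)^{1/p}$.

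For $\Omega\subset\mathbb C$, let $Q_\Omega$ and $P_\Omega$ be the orthogonal projections on the spans of the right and of the left eigenvectors of $A$ with eigenvalue in $\Omega$. In a Schur basis that lists these eigenvalues first, $Q_\Omega$ projects on the first coordinates. In one that lists them last, $P_\Omega$ projects on the last coordinates.

For the disc of radius $\rho$ about $\zeta$ we write $Q_\rho(\zeta)$ and $P_\rho(\zeta)$. The radius runs over the powers of two from $1$ to $\rho_*$, the first power of two above $\sqrt n$. By convention, $Q_{\rho_*}=P_{\rho_*}=1$.

We also need the restriction $A^\Omega$ of $A$ to the range of $1-P_\Omega$. Its Schur form is obtained by listing $\Omega$ last and deleting those rows and columns. For a disc disjoint from $\Omega$, its right projection is still $Q_\rho$. Its left projection $P^\Omega_\rho$ projects on the range of $(1-P_\Omega)P_\rho$.

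The subspaces attached to distant discs are almost orthogonal. Indeed, for $Q=Q_\rho(\zeta)$ and $Q'=Q_{\rho'}(\zeta')$,

$$(\zeta'-\zeta)QQ'=Q(A-\zeta)Q'-Q(A-\zeta')Q' .$$

Suppose that the discs are disjoint. List the first disc and then the second. The first term involves only the first block row of the corner belonging to these two discs, so (A.2) bounds it by $C_p(\rho+\rho')$ in $L^p$. Listing the second disc first gives the same bound for $(A-\zeta')Q'$. Hence

$$\big\langle\|Q_\rho(\zeta)Q_{\rho'}(\zeta')\|\big\rangle_p\le C_p\min\Big(1,\frac{\rho+\rho'}{|\zeta-\zeta'|}\Big).\tag{8}$$

This bound is trivial if the discs meet or if one radius is $\rho_*$. The same argument applies to $P$ and $P^\Omega$.

Next we show that these subspaces contain the low modes. Let $\rho\le\sqrt n$, and list the disc first. The only nonzero block of $(1-Q_\rho)X^{-1}$ is $n^{-1/2}(A_2-\zeta)^{-1}$, where $A_2$ is the corner belonging to the remaining eigenvalues. With sums over these eigenvalues, put

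$$\sigma=\sum|x_j-\zeta|^{-2},\qquad\theta=\sum|x_j-\zeta|^{-4}.$$

Eigenvalues at distance greater than $\sqrt n$ contribute at most $1$ to $\sigma$. Thus (A.1) gives $\langle e^\sigma\rangle_p\le C_pn/\rho^2$ and $\langle e^{\rho^2\theta}\rangle_p\le C_p$. The latter implies $\langle e^\theta-1\rangle_p\le C_p\rho^{-2}$. Now (A.5) yields

$$\big\langle\|(1-Q_\rho)X^{-1}\|_2^2\big\rangle_p\le C_p\rho^{-2},\qquad \mathbb E\|(1-Q_\rho)X^{-1}\|^4\le C\rho^{-6}.\tag{9}$$

Since $A^\dagger$ has the law of $A$, the same bounds hold for $(1-P_\rho)(X^\dagger)^{-1}$.

Let $q_1=Q_1$ and $q_\rho=Q_\rho-Q_{\rho/2}$. These orthogonal projections sum to $1$. Since $\|q_\rho v\|\le\|(1-Q_{\rho/2})X^{-1}\|\,\|Xv\|$ for $\rho\ge2$, we have

$$\sum_\rho\rho^{8/3}q_\rho\le M\,(1+X^\dagger X),\qquad M=1+\sum_{\rho\ge2}\rho^{8/3}\|(1-Q_{\rho/2})X^{-1}\|^2 .$$

By (9), $\langle M\rangle_2\le C$. Operator monotonicity gives

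$$(1+X^\dagger X)^{-2/5}\le M^{2/5}\sum_\rho\rho^{-16/15}q_\rho .$$

There is a corresponding bound for $XX^\dagger$, with a factor $M'$. We measure the effect of adding a matrix $Y$ to $X$ by

$$\xi_\zeta(Y)=\big\|(1+XX^\dagger)^{-1/5}\,Y\,(1+X^\dagger X)^{-1/5}\big\| .\tag{10}$$

With $w=(MM')^{1/5}$, we have shown that

$$\xi_\zeta(Y)\le w(\zeta)\sum_{\rho,\rho'}(\rho\rho')^{-8/15}\|P_\rho(\zeta)YQ_{\rho'}(\zeta)\|,\qquad\langle w(\zeta)\rangle_5\le C .\tag{11}$$

This also holds with Hilbert–Schmidt norms on both sides. We denote that version of (10) by $\hat\xi_\zeta(Y)$.

It remains to relate $\xi$ to the spectrum. Let $\mathcal H(X)$ be the Hermitian matrix with off-diagonal blocks $X$ and $X^\dagger$, and let $G=(\mathcal H(X)-i)^{-1}$. Then

$$\mathcal H(X+Y)-i=|G|^{-1/2}(\mathcal U+\mathcal K)|G|^{-1/2},\qquad\mathcal K=|G|^{1/2}\mathcal H(Y)|G|^{1/2},\tag{12}$$

where $\mathcal U$ is unitary and $\|\mathcal K\|\le\xi_\zeta(Y)$.

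Suppose that $\xi_\zeta(Y)\le1/2$. Inverting (12) shows that a unit eigenvector $\psi$ of $\mathcal H(X+Y)$ with eigenvalue $s$ obeys $\||G|^{-1/2}\psi\|\le2|s-i|$. Along any path of such matrices $Y$, first-order perturbation theory gives $|\dot s|\le4(1+s^2)\,\xi_\zeta(\dot Y)$. Integrating along a segment, we obtain

$$d(X+Y_0,X+Y_1)\le8\,\xi_\zeta(Y_1-Y_0)\qquad\text{whenever }\xi_\zeta(Y_0)\le\tfrac14 .\tag{13}$$

If $\xi_\zeta(Y_1-Y_0)>1/4$, this is trivial because $d\le\pi/2$.

## 4. Approximate orthogonality of different shifts

Let $\mathfrak m$ be either area on $\mathbb D$ or length on the segment $[-t_0\sqrt n,0]$, and let $|\mathfrak m|$ be its total mass. Fix $\rho$, $\rho'$ and a deterministic set $\Omega$. Let $\omega(\zeta)\ge0$ be arbitrary random weights with $\langle\omega(\zeta)\rangle_3\le1$. If $\Omega$ is not empty, we assume that $\rho,\rho'\le\log n$ and that $\omega$ vanishes within distance $n^{1/5}$ of $\Omega$.

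We will find a random variable $\Theta$ such that, for all $Y$,

$$\int\omega\,\|P^\Omega_\rho YQ_{\rho'}\|_2\,d\mathfrak m\le\Theta\,\|Y\|_2,\qquad\mathbb E\,\Theta^2\le C|\mathfrak m|\,\rho\rho'\log(2\rho\rho').\tag{14}$$

The map $\mathcal P(\zeta):Y\mapsto P_\rho^\Omega(\zeta)YQ_{\rho'}(\zeta)$ is an orthogonal projection on the Hilbert space of matrices. By duality, we may take

$$\Theta^2=\sup_a\iint{\rm Tr}\big[a(\zeta)^\dagger\,\mathcal P(\zeta)\mathcal P(\zeta')a(\zeta')\big]\,d\mathfrak m\,d\mathfrak m ,$$

where the supremum is over matrix functions with $\|a(\zeta)\|_2\le\omega(\zeta)$. By (8) and Hölder's inequality,

$$\mathbb E\big[\omega(\zeta)\omega(\zeta')\|\mathcal P(\zeta)\mathcal P(\zeta')\|\big]\le C\min\Big(1,\frac{\rho\rho'}{|\zeta-\zeta'|^2}\Big).\tag{15}$$

On the segment this is integrable, and (14) follows. On the disc it would lose a factor $\log n$, so we need cancellation at large distances.

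Partition the pairs $\zeta\ne\zeta'$ into products $S\times S'$ of equal dyadic squares that do not touch, but whose parents touch or coincide. Squares of side $r$ in such a pair are at distance at least $r$. Only sides $r\le2\sqrt n$ meet $\mathbb D\times\mathbb D$, and there are $O(n/r^2)$ pairs of side $r$. We intersect each square with the set of points of $\mathbb D$ farther than $n^{1/5}$ from $\Omega$.

Let $\mathcal G$ be the integral operator from $S'$ to $S$ with kernel $\mathcal P(\zeta)\mathcal P(\zeta')$. Appendix B gives absolute constants $\kappa,c>0$ such that

$$\mathbb E\|\mathcal G\|^4\le Cr^{-c}\qquad\text{for }r\ge r_0=(2\rho\rho')^{2/\kappa}.\tag{16}$$

Such a pair contributes at most $\|\omega\|_{L^2(S)}\|\omega\|_{L^2(S')}\|\mathcal G\|$ to $\Theta^2$. The expectation of this is at most $Cr^{2-c/4}$, so all pairs with $r\ge r_0$ together contribute at most $Cn$. The remaining pairs lie in $|\zeta-\zeta'|\le6r_0$, where (15) gives $Cn\rho\rho'\log(2\rho\rho')$. This proves (14).

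Take $\Omega$ empty and $\omega$ proportional to $w$. Since $8/15>1/2$, we can sum (14) in (11). For all $Y$,

$$\frac1{|\mathfrak m|}\int\xi_\zeta(Y)\,d\mathfrak m\le\Theta'\,\frac{\|Y\|_2}{\sqrt{|\mathfrak m|}},\qquad\langle\Theta'\rangle_2\le C .\tag{17}$$

Together with (13) for $Y_0=0$ and $Y_1=nV$, this gives the Hilbert–Schmidt part of (5).

## 5. Stability of the microscopic spectrum

We now exhibit the small subspace that carries the low modes. It is spanned by the left eigenvectors belonging to a family of thin stripes. Let $a_*=\lceil\sqrt{\log n}\,\rceil$, and for $0\le a\le a_*$ put

$$\Omega_a=\Big\{x:\ |x|\le\sqrt n,\ \ n^{-1/4}\,{\rm Re}\,x\in\mathbb Z+\Big[0,\frac a{\log n}\Big)\Big\}.$$

Let $\mathbb D'$ consist of the points of $\mathbb D$ farther than $n^{1/5}$ from $\Omega_{a_*}$. The area of $\mathbb D\setminus\mathbb D'$ is $O(n/\sqrt{\log n})$. The projections $\Delta_a=P_{\Omega_{a+1}}-P_{\Omega_a}$ satisfy $\mathbb E\,{\rm rank}\,\Delta_a\le Cn/\log n$.

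Fix $\zeta\in\mathbb D'$, $\rho\le\log n$ and $a\ge1$. List the disc of radius $\rho$ next to last and $\Omega_a$ last. The resulting bottom corner of the Schur form is

$$\begin{pmatrix}B&N\\0&A_2\end{pmatrix}.$$

Put $h=n^{1/100}$ and $\ell=n^{1/5}$. Outside an event of probability $O(n^{-c})$, the size of $B$ is at most $h^2$, $\|B-\zeta\|\le h$, and (A.6) holds.

The left subspace of the disc is then the row space of the matrix $F=\mathcal E_B(1)$ of (A.7), whose first block is the identity. By (A.8) and Markov's inequality, again outside an event of probability $O(n^{-c})$,

$$FF^\dagger\ge\tfrac12g,\qquad g=\prod_{x_j\in\Omega_a}\big(1+|x_j-\zeta|^{-2}\big).$$

It follows that $\|(1-P_{\Omega_a})P_\rho\|^2\le2/g$.

There are of order $\log n$ dyadic annuli about $\zeta$ with radii between $10n^{1/4}$ and $n^{1/3}$. In each of them, $\Omega_a$ occupies a fraction at least $ca/\log n$ of the area. The sum of $|x_j-\zeta|^{-2}$ over the eigenvalues of $\Omega_a$ in these annuli therefore has mean at least $ca$. By (A.1), its variance is $O(n^{-1/2})$. So $g\ge e^{ca}$ with probability $1-O(n^{-c})$. Since $a\le a_*$, we conclude that

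$$\big\langle\|(1-P_{\Omega_a})P_\rho(\zeta)\|\big\rangle_8\le Ce^{-ca}.\tag{18}$$

This is also true for $a=0$.

Now let $\|Y\|\le1$. On $\mathbb D\setminus\mathbb D'$ we use $\xi_\zeta(Y)\le1$. On $\mathbb D'$ we use (11), where the terms with $\max(\rho,\rho')>\log n$ sum to at most $Cw(\log n)^{-8/15}$. For the other terms, write

$$1=\sum_{a<a_*}\Delta_a+(1-P_{\Omega_{a_*}}).$$

We have $\Delta_a=(1-P_{\Omega_a})\Delta_a$ and $P_\rho(1-P_{\Omega_a})=P_\rho(1-P_{\Omega_a})P_\rho^{\Omega_a}$. Therefore

$$w\,\|P_\rho YQ_{\rho'}\|\le\sum_{a<a_*}\omega_a\,\|P_\rho^{\Omega_a}(\Delta_aY)Q_{\rho'}\|_2+\omega_{a_*},\qquad\omega_a=w\,\|P_\rho(1-P_{\Omega_a})\| .$$

By (11) and (18), $\langle\omega_a\rangle_3\le Ce^{-ca}$. Moreover, $\|\Delta_aY\|_2^2\le{\rm rank}\,\Delta_a$. Apply (14) to each term, and then the Cauchy–Schwarz inequality. This gives

$$\mathbb E\sup_{\|Y\|\le1}\int_{\mathbb D'}w\,\|P_\rho YQ_{\rho'}\|\,d^2\zeta\le C\sqrt{n\rho\rho'\log(2\rho\rho')}\,\sqrt{\frac n{\log n}}\,\sum_ae^{-ca}+Cne^{-ca_*}.$$

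Summing over $\rho$ and $\rho'$ in (11), we arrive at

$$\mathbb E\sup_{\|Y\|\le1}\ \frac1n\int_{\mathbb D}\xi_\zeta(Y)\,d^2\zeta\le\frac C{\sqrt{\log n}} .\tag{19}$$

With (13), this completes the proof of (5).

Under the hypothesis of (6), the left side of (5) is bounded and tends to zero in probability. Every subsequence thus has a further subsequence along which the expectation of the integrand tends to zero for almost every $|z|<1$. By axial symmetry, the law of the singular values of $W+V+z$ depends only on $|z|$, and the same is true for $W+z$. Hence (3) holds for the perturbed model at almost every $t$ along that subsequence. Dominated convergence gives (6), and Theorem 1 is proved.

## 6. A perturbation that changes the microscopic spectral density

Put $t_0=1-\delta/2$, where we may assume $\delta<1$. In case (a), let $\mathfrak m$ be area and $L_n=\log n$. In case (b), let $\mathfrak m$ be length and $L_n=1$. In both cases,

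$$\iint(1+|\zeta-\zeta'|)^{-2}\,d\mathfrak m\,d\mathfrak m\le C|\mathfrak m|L_n .$$

We will choose constants $\rho_0,K,\epsilon,k,\Lambda$, in this order and independently of $n$ and $t$. From here on, $C$ may depend on $\rho_0$.

Write $P(\zeta)$ and $Q(\zeta)$ for the projections of radius $2\rho_0$. Given $W$, let $Y$ be the centred circular Gaussian matrix whose covariance operator is $Z\mapsto\int PZQ\,d\mathfrak m$. For fixed matrices $Z$,

$$\mathbb E_Y\,Y^\dagger ZY=\int{\rm Tr}(ZP)\,Q\,d\mathfrak m,\qquad\mathbb E_Y\,YZY^\dagger=\int{\rm Tr}(ZQ)\,P\,d\mathfrak m .\tag{20}$$

Wick's theorem gives

$$\mathbb E_Y{\rm Tr}(Y^\dagger Y)^2={\rm Tr}(\mathbb E_YY^\dagger Y)^2+{\rm Tr}(\mathbb E_YYY^\dagger)^2 .$$

Since ${\rm Tr}\,QQ'\le{\rm rank}\,Q'\,\|QQ'\|^2$, we find from (8) and (A.2) that

$$\mathbb E\|Y\|_2^2\le C|\mathfrak m|,\qquad\mathbb E\,{\rm Tr}(Y^\dagger Y)^2\le C|\mathfrak m|L_n .\tag{21}$$

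Let $Y_\Lambda$ be obtained by replacing each singular value $s$ of $Y$ by $\min(s,\Lambda\sqrt{L_n})$. Our perturbation is

$$V=\epsilon\,Y_\Lambda/n .\tag{22}$$

It satisfies the norm bounds of Theorem 2. In case (a), both the measure $\mathfrak m$ and the conditional law of $Y$ are invariant under phases. So $(W,Y)$ has the law of $(e^{i\alpha}W,e^{i\alpha}Y)$, and $V$ is axially symmetric.

We first calculate the effect of $\epsilon Y$, without truncation, at $\zeta=-t\sqrt n$ for $t\le t_0$. By (20), (8) and (A.2),

$$\big\langle\mathbb E_Y\|P_\rho(\zeta)YQ_{\rho'}(\zeta)\|_2^2\big\rangle_p\le C_p\int\min\Big(1,\frac{\rho\rho'}{|\zeta-\zeta'|^2}\Big)^2d\mathfrak m(\zeta')\le C_p\,\rho\rho' .$$

All moments of the norm of a Gaussian vector are comparable. Thus (11) shows that $\hat\xi=\hat\xi_\zeta(Y)$ satisfies $\langle\hat\xi\rangle_4\le C$.

For $\eta\ge1$, define

$$\Phi_\eta(X)=\log\det(\eta^2+X^\dagger X),\qquad\chi_\eta=\eta^2\,{\rm Tr}\big[(\eta^2+XX^\dagger)^{-1}Y(\eta^2+X^\dagger X)^{-1}Y^\dagger\big].$$

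Since $\eta/(\eta^2+s^2)\le\eta^{-1/5}(1+s^2)^{-2/5}$, we have $0\le\chi_\eta\le\eta^{-2/5}\hat\xi^2$.

The quantity $\chi_1$ is bounded below on average. By (3),

$$\mathbb P(s_1(X)\le1)\to1-e^{-(1-t^2)}\ge p_0:=1-e^{-(1-t_0^2)} .$$

By (9), we can choose $\rho_0$ so that $\|(1-Q_{\rho_0})X^{-1}\|$ and $\|(1-P_{\rho_0})(X^\dagger)^{-1}\|$ are both at most $1/2$ with probability at least $1-p_0/2$.

When all three conditions hold, the lowest right singular vector has squared weight at least $3/4$ in the range of $Q_{\rho_0}(\zeta)$. For $|\zeta'-\zeta|\le\rho_0$, this range is contained in that of $Q(\zeta')$, so

$${\rm Tr}\big[(1+X^\dagger X)^{-1}Q(\zeta')\big]\ge3/8 .$$

The same holds on the left. By (20), there is a $c_0>0$ such that

$$\liminf_n\mathbb E\chi_1\ge c_0\qquad\text{for every }t\le t_0 .\tag{23}$$

Let $\mathcal A$ be the event $\epsilon\hat\xi\le1/4$. Its complement has probability at most $C\epsilon^4$. On $\mathcal A$, with $G_\eta=(\mathcal H(X)-i\eta)^{-1}$,

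$$\Phi_\eta(X+\epsilon Y)-\Phi_\eta(X)={\rm Re}\sum_{m\ge1}\frac{(-1)^{m-1}\epsilon^m}m\,{\rm Tr}\big(G_\eta\mathcal H(Y)\big)^m .$$

For $m\ge2$, the trace is at most $(\sqrt2\,\hat\xi)^m$ in modulus. Now average over the phase of $Y$, which leaves $\mathcal A$ unchanged. The term $m=1$ vanishes. In the term $m=2$ only the diagonal blocks of $G_\eta$ survive, and they give $\epsilon^2\chi_\eta$. Hence

$$\mathbb E\,1_{\mathcal A}\big[\Phi_\eta(X+\epsilon Y)-\Phi_\eta(X)\big]=\epsilon^2\,\mathbb E\chi_\eta+O(\epsilon^3),\tag{24}$$

uniformly in $n$, $t$ and $\eta$.

The functions $\Phi_\eta$ depend on the whole spectrum, but the combination $\mathcal F=\Phi_1-2\Phi_K+\Phi_{K^2}$ is microscopic. Indeed,

$$\mathcal F(X)=\sum_jf_0(s_j(X)),\qquad f_0(s)=\log\frac{(s^2+1)(s^2+K^4)}{(s^2+K^2)^2},\qquad0\le f_0(s)\le\frac{K^4}{1+s^2}.$$

Approximating $X^{-1}$ by the matrix $Q_\rho X^{-1}$ of low rank gives, for $k\ge0$,

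$$\sum_{j>k}\frac1{1+s_j(X)^2}\le({\rm rank}\,Q_\rho-k)_++\|(1-Q_\rho)X^{-1}\|_2^2 .\tag{25}$$

With $k=0$ and $\rho=1$, (9) shows that $\langle\mathcal F(X)\rangle_4\le CK^4$. Thus $\mathbb E\,1_{\mathcal A^c}\mathcal F(X)\le CK^4\epsilon^3$, and (24) implies

$$\mathbb E\,1_{\mathcal A}\mathcal F(X+\epsilon Y)\ge\mathbb E\mathcal F(X)+\epsilon^2\big(\mathbb E\chi_1-CK^{-2/5}\big)-CK^4\epsilon^3 .$$

By (3) and Fatou's lemma,

$$\liminf_n\mathbb E\mathcal F(X)\ge I(t):=\int_0^\infty f_0\Big(\frac u{2\Xi(t)}\Big)\rho_S(u)\,du .$$

Choose $K$ large and then $\epsilon$ small. By (23), there is a $c_1>0$ such that, for every $t\le t_0$,

$$\liminf_n\ \mathbb E\,1_{\mathcal A}\mathcal F(X+\epsilon Y)\ge I(t)+4c_1 .\tag{26}$$

Only finitely many levels are needed in (26). On $\mathcal A$, (12) writes the perturbed resolvent as $|G|^{1/2}Z|G|^{1/2}$ with $\|Z\|\le2$. Its $(2j-1)$-th largest singular value is therefore at most twice the $j$-th largest singular value of $G$. Consequently,

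$$\sum_{j>2k}\frac1{1+s_j(X+\epsilon Y)^2}\le8\sum_{j>k}\frac1{1+s_j(X)^2}.$$

By (25), (9) and (A.2), the expectation of the right side is at most $C(\rho^4/k+\rho^{-2})$. We can thus fix $k$ so that keeping only the lowest $k$ levels in (26) costs at most $c_1$.

Finally we restore the truncation. We have

$$\|Y-Y_\Lambda\|_2^2\le\frac{{\rm Tr}(Y^\dagger Y)^2}{\Lambda^2L_n}.$$

By (17) and (21), the $\mathfrak m$-average of $\mathbb E\,\xi_\zeta(Y-Y_\Lambda)$ is at most $C/\Lambda$. In case (a), this expectation depends only on $|\zeta|$. In both cases it is therefore at most $\Lambda^{-1/2}$ for all $t\le t_0$ outside a set of measure $C\Lambda^{-1/4}$.

The function $f_0$ is Lipschitz in $\arctan s$. For these $t$, (13) shows that replacing $Y$ by $Y_\Lambda$ on $\mathcal A$ changes the expected sum over the lowest $k$ levels by at most $C_Kk\Lambda^{-1/2}$. Choose $\Lambda$ so that this is at most $c_1$ and the exceptional set has measure at most $\delta/4$.

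Since (26) holds for every $t\le t_0$, its left side before the limit is at least $I(t)+3.5\,c_1$ for large $n$, outside a further set of measure $\delta/4$. Using $f_0\ge0$ on $\mathcal A^c$, we obtain

$$\mathbb E\sum_{j\le k}f_0(n\lambda_j(t))\ge I(t)+c_1$$

for all $t\in[0,1)$ outside a set of measure $\delta$. The function $f=(f_0-c_1/2k)_+$ has compact support and satisfies (7) with $c=c_1/2$. This proves Theorem 2.

## 7. Conclusions

We have found, up to a constant factor, the largest perturbations under which the temperature independence of [1] is guaranteed to survive at most temperatures. The threshold in operator norm is $1/n$ in general and $\sqrt{\log n}/n$ for axially symmetric ensembles. In the symmetric case, the threshold in Hilbert–Schmidt norm is $n^{-1/2}$.

The examples show that axial symmetry and the large-$n$ spectral density at every temperature do not together determine the microscopic spectral density. The symmetry does, however, protect the microscopic spectrum against all perturbations in a range that extends beyond the level spacing.

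Our results concern complex Gaussian $W$ and subcritical temperatures. The stability statement (6) is convergence in law of any fixed number of levels, and we have not proved convergence of expected level counts for arbitrary $V$. It would be interesting to know which microscopic laws can be reached at the threshold, and whether the threshold is the same for other distributions of independent entries.

## Appendix A: Notation and Gaussian averages

A standard Gaussian is a circular complex Gaussian of variance one. The constants $C,c>0$ may change from line to line and may depend on $t_0$. They do not depend on $n$, on the shifts or on the variable radii. We take $n$ large.

We use two classical facts about $A$ [14].

First, order its eigenvalues by any rule that depends only on the spectrum. In the corresponding Schur form, with random phases for the basis vectors, the entries above the diagonal are independent standard Gaussians. They are also independent of the eigenvalues.

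Second, the eigenvalues form a determinantal process with a Hermitian kernel and intensity $\pi^{-1}e^{-|x|^2}\sum_{m<n}|x|^{2m}/m!$. This intensity is at most $1/\pi$. It tends to $1/\pi$ uniformly on $|x|\le t_1\sqrt n$ for each $t_1<1$. The correlation functions are bounded by products of intensities. For $\psi\ge0$, it follows that

$$\mathbb E\,e^{\sum\psi(x_j)}\le\exp\Big(\frac1\pi\int(e^\psi-1)\,d^2x\Big),\qquad{\rm Var}\sum\psi(x_j)\le\frac1\pi\int\psi^2\,d^2x .\tag{A.1}$$

Suppose that $k$ eigenvalues lie in a bounded number of discs of radius at most $\rho$, where $\rho\ge1$. Let $N_k$ be the Gaussian part of their block in the Schur form. By (A.1) and the usual bound on the norm of a Gaussian matrix,

$$\langle k\rangle_p\le C_p\rho^2,\qquad\langle\|N_k\|\rangle_p\le C_p\rho .\tag{A.2}$$

Now let $A_2$ be upper triangular, with a fixed diagonal $(x_j)$ and standard Gaussians above it. Let $N$ be an independent standard Gaussian matrix with the same number of columns. Put

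$$\mathcal L(x)=\big(1,\ N(x-A_2)^{-1}\big),\qquad\alpha_j=\frac1{x-x_j},\qquad\beta_j=\frac1{y-x_j},$$

$$g(x,y)=\prod_j(1+\alpha_j\bar\beta_j),\qquad g(x)=g(x,x),\qquad\theta(x,y)=\sum_j|\alpha_j\beta_j|^2 .$$

For a unit row vector $a$, each new component of $a\mathcal L(x)$ is $\alpha_j$ times the product of the preceding components with a fresh Gaussian column [10]. Hence, as in [11],

$$\|a\mathcal L(x)\|^2\overset{\rm law}{=}\prod_j(1+|\alpha_j|^2e_j),\tag{A.3}$$

with independent exponential variables $e_j$ of mean one.

Let $b$ be another unit row vector. At a given step, let $\gamma$ be the scalar product of the partial vectors $a\mathcal L(x)$ and $b\mathcal L(y)$, and let $\varpi\ge|\gamma|^2$ be the product of their squared norms. Conditionally on this step, the next values satisfy

$$\mathbb E\gamma'=(1+\alpha\bar\beta)\gamma,\qquad{\rm Var}\,\gamma'=|\alpha\beta|^2\varpi,\qquad\mathbb E\varpi'=(1+|\alpha|^2)(1+|\beta|^2)\varpi+|\alpha\beta|^2|\gamma|^2 .$$

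Divide by the partial products of $g(x)g(y)$. The mean of $\varpi$ is then at most $\prod(1+|\alpha_j\beta_j|^2)$, and the variance of $\gamma$ is at most this product minus one. For $\gamma=a\mathcal L(x)\mathcal L(y)^\dagger b^\dagger$, we conclude that

$$\mathbb E\gamma=g(x,y)\,ab^\dagger,\qquad{\rm Var}\,\gamma\le g(x)g(y)\big(e^{\theta(x,y)}-1\big).\tag{A.4}$$

Let $R=(x-A_2)^{-1}$, and suppose that all $|\alpha_j|\le1$. The average of $\|a\mathcal L(x)\|^2$ over $N$ is $1+\|R\|_2^2$. For $y=x$ and $b\perp a$, the average of $|\gamma|^2$ over $N$ is ${\rm Tr}(RR^\dagger)^2$. With $\sigma=\sum|\alpha_j|^2$ and $\theta=\theta(x,x)$, Jensen's inequality, (A.3) and (A.4) give

$$\mathbb E\|R\|_2^{2p}\le e^{p\sigma+C_p\theta},\qquad\mathbb E\|R\|^4\le e^{2\sigma}(e^\theta-1).\tag{A.5}$$

We also need (A.4) for invariant subspaces. Let $h\ge1$ and $\ell\ge4h$. Suppose that the diagonal of $A_2$ satisfies

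$$\min_j|x_j-\zeta|>\ell,\qquad\sum_j|x_j-\zeta|^{-3}\le3/\ell .\tag{A.6}$$

For any collection of eigenvalues of $A$ obeying the first condition, the second holds with probability $1-O(\ell^{-2})$, by (A.1) and Chebyshev's inequality.

For a square matrix $D$ with $\|D-\zeta\|\le h$, define

$$\mathcal E_D(L)=\oint_{|x-\zeta|=2h}\frac{dx}{2\pi i}\,(x-D)^{-1}L\,\mathcal L(x).\tag{A.7}$$

This has the form $(L,Z)$, where $DZ-ZA_2=LN$. If $LB=DL$, it follows that

$$\mathcal E_D(L)\begin{pmatrix}B&N\\0&A_2\end{pmatrix}=D\,\mathcal E_D(L).$$

Thus (A.7) extends a left invariant subspace of $B$ to the larger matrix.

Let $\zeta',D'$ satisfy the same hypotheses as $\zeta,D$. On the two contours, (A.6) implies

$$g(x,y)=g(\zeta,\zeta')\big(1+O(h/\ell)\big),\qquad g(x)\le Cg(\zeta),\qquad g(y)\le Cg(\zeta'),\qquad\theta(x,y)\le16\,\theta(\zeta,\zeta')\le C\ell^{-2}.$$

We also have $\|(x-D)^{-1}\|\le1/h$. Apply (A.4) to each pair of rows of $L$ and $L'$, and integrate. For fixed $L,L',D,D'$, this gives

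$$\Big\langle\big\|\mathcal E_D(L)\mathcal E_{D'}(L')^\dagger-g(\zeta,\zeta')LL'^\dagger\big\|_2\Big\rangle_2\le C\|L\|_2\|L'\|_2\Big(\frac h\ell\,|g(\zeta,\zeta')|+\sqrt{g(\zeta)g(\zeta')\theta(\zeta,\zeta')}\Big).\tag{A.8}$$

## Appendix B: Estimate of the four-point average

We prove (16). In this appendix, write $P_\mu=P^\Omega_\rho(\zeta_\mu)$ and $Q_\mu=Q_{\rho'}(\zeta_\mu)$ for $\mu=1,\dots,4$. Then

$$\|\mathcal G\|^4\le{\rm Tr}(\mathcal G\mathcal G^\dagger)^2=\int\tau_P\,\bar\tau_Q\,\prod_\mu d^2\zeta_\mu,\qquad\tau_P={\rm Tr}\,P_1P_2P_3P_4,\quad\tau_Q={\rm Tr}\,Q_1Q_2Q_3Q_4 ,$$

where $\zeta_1,\zeta_3\in S$ and $\zeta_2,\zeta_4\in S'$. Points whose indices have opposite parity are at distance at least $r$.

Put $\ell=r^{1/20}$ and $h=r^\kappa$, so that $\rho,\rho'\le\sqrt h$. We write $O_*(y)$ for a quantity of norm at most $Ch^my$, where $m$ is an absolute constant independent of $\kappa$. We will take $\kappa$ small. By (8) and (A.2),

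$$\langle\tau_P\rangle_4+\langle\tau_Q\rangle_4=O_*(r^{-4}).\tag{B.1}$$

This proves (16) for bounded $r$, so let $r$ be large. It also shows that the region where $|\zeta_1-\zeta_3|$ or $|\zeta_2-\zeta_4|$ is less than $\sqrt r$ contributes $O_*(1/r)$. We exclude this region.

List the eigenvalues in the four discs of radius $\ell$ about $\zeta_1,\dots,\zeta_4$ first, in this order. Within each disc, list last those at distance at most $\rho$ from the centre. Then

$$A^\Omega=\begin{pmatrix}B&N\\0&A_2\end{pmatrix},$$

where $B$ has diagonal blocks $B_\mu$ and Gaussian blocks $B_{\mu\nu}$ for $\mu<\nu$. Let $D_\mu$ be the bottom corner of $B_\mu$ that belongs to the disc of radius $\rho$.

A superscript $\flat$ denotes the replacement $B_{12}\to-B_{12}$, which preserves the law. We will show that this replacement nearly reverses the sign of $\tau_Q$ and nearly preserves $\tau_P$.

Outside an event of probability $O(\ell^{-2})$, the following statements hold, both before and after the replacement.

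1. The projections $P_\mu,Q_\mu$ have rank at most $h^2$. The matrices $B_\mu-\zeta_\mu$ and $B_{\mu\nu}$ have norm at most $h\ell$, and $\|D_\mu-\zeta_\mu\|\le h$.
2. For opposite parity, $\|P_\mu P_\nu\|$ and $\|Q_\mu Q_\nu\|$ are at most $h/r$.
3. Condition (A.6) holds at all four points.
4. The sum of $|x_j-\zeta_1|^{-2}$ over $\ell<|x_j-\zeta_1|\le\ell^4$ is at least $5\log\ell$.

The first two follow from (A.2), (8) and Markov's inequality with a high moment. The sum in the fourth has mean $(6+o(1))\log\ell$ and variance at most $\ell^{-2}$. Since $\ell^4=r^{1/5}$, its annulus avoids $\Omega$ and the other discs, so its eigenvalues belong to $A_2$.

*The right subspaces.* Let $R_\nu$ be an isometry onto the right invariant subspace of $B_\nu$ for the disc of radius $\rho'$. Write $B_\nu R_\nu=R_\nu D'_\nu$, so that $\|D'_\nu-\zeta_\nu\|\le h\ell$. The range of $Q_\nu$ is spanned by the columns of a block column $\tilde R_\nu$. Its blocks are $R_{\nu\nu}=R_\nu$, zero for $\mu>\nu$, and the solutions of

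$$R_{\mu\nu}D'_\nu-B_\mu R_{\mu\nu}=\sum_{\mu<\sigma\le\nu}B_{\mu\sigma}R_{\sigma\nu}\qquad(\mu<\nu).$$

The operator on the left is multiplication by $\zeta_\nu-\zeta_\mu$, up to $O_*(\ell)$. By induction, $R_{\mu\nu}=O_*(\ell/|\zeta_\nu-\zeta_\mu|)$ for $\mu<\nu$. Hence $\tilde R_\nu^\dagger\tilde R_\nu=1+O_*(\ell^2/r)$. For $\mu<\nu$ of opposite parity,

$$\tilde R_\mu^\dagger\tilde R_\nu=Z_{\mu\nu}+O_*(\ell^2r^{-3/2}),\qquad Z_{\mu\nu}=\frac{R_\mu^\dagger B_{\mu\nu}R_\nu}{\zeta_\nu-\zeta_\mu}.$$

By statement 2, $Z_{\mu\nu}=O_*(1/r)$. Therefore

$$\tau_Q={\rm Tr}\,Z_{12}Z_{23}Z_{34}Z_{14}^\dagger+O_*(\ell^2r^{-9/2}).$$

The main term is odd in $B_{12}$, so

$$\tau_Q+\tau_Q^\flat=O_*(\ell^{-1/2}r^{-4}).\tag{B.2}$$

*The left subspaces.* In the same way, construct a block row $L_\mu$ with $L_\mu B=D_\mu L_\mu$. Its block $L_{\mu\mu}$ selects the coordinates of $D_\mu$, its earlier blocks vanish, and

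$$D_\mu L_{\mu\nu}-L_{\mu\nu}B_\nu=\sum_{\mu\le\sigma<\nu}L_{\mu\sigma}B_{\sigma\nu}\qquad(\nu>\mu).$$

Then $L_\mu L_\mu^\dagger=1+O_*(\ell^2/r)$. Only $L_1$ depends on $B_{12}$, and these equations give $L_1-L_1^\flat=O_*(\ell/r)$.

Put $F_\mu=g(\zeta_\mu)^{-1/2}\mathcal E_{D_\mu}(L_\mu)$. By (A.7),

$$P_\mu=F_\mu^\dagger(F_\mu F_\mu^\dagger)^{-1}F_\mu .$$

Condition on $B$ and on all eigenvalues, assuming statement 3, statement 4 and the bounds on $B$ in statement 1. By (A.8), $F_\mu F_\mu^\dagger-1$ is $O_*(1/\ell)$ in $L^2$. The same holds after the replacement.

Now let $\nu=2$ or $4$, and evaluate $\alpha_j,\beta_j$ at $x=\zeta_1$, $y=\zeta_\nu$. We have

$$\frac{|g(\zeta_1,\zeta_\nu)|^2}{g(\zeta_1)g(\zeta_\nu)}=\prod_j\Big(1-\frac{|\alpha_j-\beta_j|^2}{(1+|\alpha_j|^2)(1+|\beta_j|^2)}\Big)\le\ell^{-4}.$$

Indeed, every factor is at most one, and those from the annulus in statement 4 are at most $\exp(-0.9|\alpha_j|^2)$. Moreover, $\min(|\alpha_j|,|\beta_j|)\le2/r$, so (A.6) gives $\theta(\zeta_1,\zeta_\nu)\le C/(r\ell)$. Since $\mathcal E_{D_1}$ is linear, (A.8) shows that $(F_1-F_1^\flat)F_\nu^\dagger$ is $O_*(1/(\ell r))$ in $L^2$.

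By Markov's inequality, outside a further event of probability $O_*(1/\ell)$,

$$\|F_\mu F_\mu^\dagger-1\|\le\ell^{-1/2},\qquad\|F_1^\flat F_1^{\flat\dagger}-1\|\le\ell^{-1/2},\qquad\|(F_1-F_1^\flat)F_\nu^\dagger\|\le\ell^{-1/2}/r .$$

Statement 2 then gives $F_\mu F_\nu^\dagger=O_*(1/r)$ for opposite parity. Consequently,

$$\tau_P={\rm Tr}\,(F_1F_2^\dagger)(F_2F_3^\dagger)(F_3F_4^\dagger)(F_4F_1^\dagger)+O_*(\ell^{-1/2}r^{-4}),$$

and

$$\tau_P-\tau_P^\flat=O_*(\ell^{-1/2}r^{-4}).\tag{B.3}$$

*The average.* Since the replacement preserves the law,

$$2\,\mathbb E\,\tau_P\bar\tau_Q=\mathbb E\,\tau_P(\bar\tau_Q+\bar\tau_Q^\flat)+\mathbb E\,(\tau_P^\flat-\tau_P)\bar\tau_Q^\flat .$$

Off the exceptional events we use (B.1)–(B.3). On them, we use (B.1) and the Cauchy–Schwarz inequality. Both contributions are $O_*(\ell^{-1/2}r^{-8})$.

The domain of integration has volume at most $r^8$, so $\mathbb E\|\mathcal G\|^4=O_*(r^{-1/40})$. For a sufficiently small absolute $\kappa$, this is at most $Cr^{-1/80}$. This proves (16).
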